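\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of $(s,S)$ optimality in an ergodic inventory model
with diffusion demand and lower semicontinuous ordering costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Wei and Yao that an $(s,S)$
policy minimizes the long-run average cost of an inventory system with diffusion
demand among all admissible policies. The drift and diffusion coefficients are
continuous and lie between positive constants. The holding and shortage cost is
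continuous, polynomially bounded, and tends to infinity in both directions. The
ordering cost is lower semicontinuous and bounded away from zero for small
positive orders. These conditions are weaker than the original ones. The lower
bound comes from applying It\^o's formula to an explicit function that is bounded
above, so no comparison of policies is needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper revisits the work of Wei and Yao \cite{WeiYao}, who study a
continuous-time inventory system whose demand is a diffusion with
inventory-dependent coefficients. Their main theorem says that an $(s,S)$ policy
has the least long-run average cost among all admissible policies, although the
cost of an order need be neither continuous nor monotone in its size. We prove
this theorem by a shorter argument and under fewer conditions. We keep continuous
coefficients lying between positive constants, a continuous and polynomially
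bounded holding cost that tends to infinity, and a lower semicontinuous ordering
cost that is bounded away from zero for small orders. We do not use monotonicity
or differentiability of the drift, convexity of the holding cost, or
subadditivity of the ordering cost.

The difficulty is that the relative value function $V$ is unbounded above.
It\^o's formula leaves a terminal term $\mathbb{E}[V(Z(t))]/t$, where $Z$ is the
inventory level, and this term need not vanish under an arbitrary policy. For
Brownian demand, He, Yao and Zhang \cite{HeYaoZhang} first treat policies with
bounded order-up-to levels and then reach the others by a comparison theorem.
Wei and Yao extend that method to diffusions. To do so they modify $V$ at low
inventory levels, dominate the inventory by a stationary reflected diffusion, and
estimate the costs of a sequence of modified policies. For continuous ordering
costs, Helmes, Stockbridge and Zhu prove optimality for general diffusions within
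a restricted class of policies in \cite{HSZ17}. They remove the restriction in
\cite{HSZ18} by approximating $V$ and taking weak limits of occupation measures.

Our proof replaces these steps with one formula. Let $b$ be a large level, and let
$\mathcal{S}$ be the scale function with $\mathcal{S}(b)=0$ and
$\mathcal{S}'(b)=1$. For $\epsilon>0$ we take
\[
V(z)+\epsilon\big(z-b-\mathcal{S}(z)\big)
\]
and hold it constant after its first critical point to the right of $b$. The
resulting function is bounded above, so the terminal term is harmless under every
policy. It satisfies the differential inequality of the problem up to an error of
order $\epsilon$, and it satisfies the ordering inequality exactly.

Several ingredients come from earlier work. Our $V$ is, up to a constant, the
function $G_0$ of \cite{HSZ18}. It is standard that a one-sided bound disposes of
the terminal term; see, e.g., \cite{HSZ26}. In ergodic singular control, Cohen,
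Hening and Sun \cite{CHS} handle an unbounded potential function by perturbing and
then truncating it; see also Liang, Liu and Zervos \cite{LLZ}. The construction
closest to ours is that of Saarinen \cite[proof of Proposition 4.5]{Saarinen},
also for singular control. It shifts the ergodic constant by $\epsilon$, adds a
multiple of the scale function, and flattens the result beyond a zero of its
derivative. What we add is a perturbation of this kind that preserves the nonlocal
ordering inequality without using any regularity of the ordering cost.

Section \ref{sec:model} describes the model and states the theorem. Section
\ref{sec:lower} gives a lower bound theorem and constructs the function to which
it is applied. Section \ref{sec:proof} completes the proof, and Section
\ref{sec:conclusion} contains closing comments. The one auxiliary lemma is proved
in the appendix.

\section{Problem Formulation and Main Results}
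\label{sec:model}

\subsection{Diffusion Inventory Model}

Let $B$ be a standard Brownian motion on a filtered probability space satisfying
the usual conditions. Starting from $Z(0-)=x\in\mathbb{R}$, the inventory level
is an adapted process satisfying
\begin{equation}
\label{eq:Z}
Z(t)=x-D(t)+Q(t),\qquad
D(t)=\int_0^t\mu(Z(u))\dd u+\int_0^t\sigma(Z(u))\dd B(u),
\end{equation}
where $D(t)$ is the demand and $Q(t)$ the amount ordered during $[0,t]$.

\begin{assumption}
\label{as:coef}
The functions $\mu$ and $\sigma$ are continuous on $\mathbb{R}$, and there are
constants such that $0<\underline{\mu}\le\mu(\cdot)\le\bar\mu<\infty$ and
$0<\underline{\sigma}\le\sigma(\cdot)\le\bar\sigma<\infty$.
\end{assumption}

Given a base point $a\in\mathbb{R}$, the scale function and speed measure of the
uncontrolled inventory are
\[
\mathcal{S}(z)=\int_a^z\exp\Big(\int_a^y\frac{2\mu(v)}{\sigma^2(v)}\dd v\Big)\dd y
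\qquad\text{and}\qquad
\mathcal{M}(\mathrm{d}y)=\frac{\mathrm{d}y}{\sigma^2(y)\mathcal{S}'(y)}.
\]
Thus $\mathcal{S}'$ is increasing, $\mathcal{S}'(a)=1$, and
$\mathcal{S}'(z)\to\infty$ as $z\to\infty$.

An order of size $\xi$ costs $c(\xi)$, and holding and shortage costs accrue at
rate $h(z)$ when the inventory level is $z$.

\begin{assumption}
\label{as:c}
The function $c:\mathbb{R}_+\to\mathbb{R}_+$ is lower semicontinuous, $c(0)=0$,
and $\liminf_{\xi\downarrow0}c(\xi)>0$.
\end{assumption}

\begin{assumption}
\label{as:h}
The function $h:\mathbb{R}\to\mathbb{R}_+$ is continuous and polynomially
bounded, and $h(z)\to\infty$ as $\abs{z}\to\infty$.
\end{assumption}

\begin{remark}
Each assumption is implied by the one with the same number in \cite{WeiYao}. There
$\mu$ is continuously differentiable and nondecreasing with positive finite
limits, $c$ is also subadditive, and $h$ is convex with a unique minimum at zero.
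\end{remark}

As in \cite{WeiYao}, a policy consists of random order times
$0=\tau_0\le\tau_1\le\cdots$ and order sizes $\xi_n\ge0$, where $\xi_0=0$ means
that nothing is ordered at $\tau_0$. It is \emph{admissible} if
$N(t)=\max\{n:\tau_n\le t\}$ is finite for each $t$ and
$Q(t)=\sum_{n=0}^{N(t)}\xi_n$ is adapted. Finiteness of $N(t)$ is no restriction,
since by Assumption \ref{as:c} infinitely many positive orders of finite total
size have infinite cost. Let $\Phi$ be the set of admissible policies. The cost up
to time $t$ and the long-run average cost are
\begin{equation}
\label{eq:cost}
J(t)=\int_0^t h(Z(u))\dd u+\sum_{n=0}^{N(t)}c(\xi_n)
\qquad\text{and}\qquad
\mathcal{C}(x,Q)=\limsup_{t\to\infty}\frac1t\,\mathbb{E}_x[J(t)].
\end{equation}
The problem is to minimize $\mathcal{C}(x,Q)$ over $Q\in\Phi$.

For $s<S$, the $(s,S)$ policy sets $\xi_0=(S-x)1_{\{x\le s\}}$ and afterwards
orders $S-s$ units whenever the inventory falls to $s$. Since $\sigma$ is only
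continuous, we allow weak solutions of \eqref{eq:Z}; our arguments apply to every
solution, weak or strong. An equation with bounded continuous coefficients has a
weak solution \cite[Theorem 5.4.22]{KS}, so the $(s,S)$ process is obtained in the
usual way by joining independent passages to $s$. After the first passage, their
durations are positive and identically distributed, and hence $N(t)<\infty$.

\subsection{Main Results}

Following \cite{WeiYao}, set
\[
g(z)=2\mathcal{S}'(z)\int_z^\infty h(y)\,\mathcal{M}(\mathrm{d}y)
\qquad\text{and}\qquad
\ell(z)=2\mathcal{S}'(z)\int_z^\infty\mathcal{M}(\mathrm{d}y).
\]
These functions do not depend on $a$. By Assumption \ref{as:coef}, their kernel
satisfies
\[
\frac{2}{\bar\sigma^2}\,e^{-2\bar\mu(y-z)/\underline{\sigma}^2}
\le\frac{2\mathcal{S}'(z)}{\sigma^2(y)\mathcal{S}'(y)}
\le\frac{2}{\underline{\sigma}^2}\,e^{-2\underline{\mu}(y-z)/\bar\sigma^2}
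\qquad\text{for }y\ge z.
\]
The upper bound shows that both integrals converge and that $\ell$ is bounded. The
lower bound shows that $g(z)$ is at least a fixed positive multiple of
$\min_{[z,z+1]}h$. Hence $g$ and $\ell$ are continuously differentiable, and
\begin{equation}
\label{eq:growth}
\ell\text{ is positive and bounded},\qquad g\ge0,\qquad
\lim_{\abs{z}\to\infty}g(z)=\infty.
\end{equation}
Define
\begin{equation}
\label{eq:alpha}
\alpha(s,S)=\frac{\int_s^S g(y)\dd y+c(S-s)}{\int_s^S\ell(y)\dd y}
\quad\text{for }s<S,
\qquad
\alpha^\star=\inf_{s<S}\alpha(s,S)\in[0,\infty).
\end{equation}
This is the function $\alpha$ of \cite{WeiYao}, where it arises as the expected
cost of a cycle divided by its expected length. We use \eqref{eq:alpha} only as a
definition. The next lemma, proved in Appendix \ref{app:lemma}, is a direct
consequence of \eqref{eq:growth} and the assumptions on the costs.

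\begin{lemma}
\label{lem:b}
Let Assumptions \ref{as:coef}--\ref{as:h} hold.

$(a)$ There is $b>0$ such that $h(z)\ge\alpha^\star$ and
$g(z)>\alpha^\star\ell(z)$ for all $z\ge b$, and
\begin{equation}
\label{eq:far}
\int_s^S g(y)\dd y>(\alpha^\star+1)\int_s^S\ell(y)\dd y
\qquad\text{whenever $s<S$ and $\max(\abs{s},\abs{S})\ge b$}.
\end{equation}

$(b)$ There are real numbers $s^\star<S^\star$ with
$\alpha(s^\star,S^\star)=\alpha^\star$.
\end{lemma}

The following statement contains Theorem 1 of \cite{WeiYao}.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:coef}--\ref{as:h} hold, let $(s^\star,S^\star)$ be any
minimizer of $\alpha$, and let $Q^\star$ be the $(s^\star,S^\star)$ policy. Then
\[
\mathcal{C}(x,Q^\star)=\alpha^\star\le\mathcal{C}(x,Q)
\qquad\text{for all $x\in\mathbb{R}$ and $Q\in\Phi$}.
\]
The same holds with $\liminf$ in place of $\limsup$ in \eqref{eq:cost}.
\end{theorem}

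Section \ref{sec:lower} bounds the cost of every admissible policy from below, and
Section \ref{sec:proof} shows that $Q^\star$ attains the bound.

\section{A Lower Bound for All Admissible Policies}
\label{sec:lower}

Proposition \ref{prop:LB} turns a function that is bounded above and satisfies two
inequalities into a lower bound on all of $\Phi$. We then construct functions
$V_\epsilon$ and check the two inequalities in Proposition \ref{prop:Veps}.

Call $f\in C^1(\mathbb{R})$ a \emph{test function} if $f'$ is locally Lipschitz.
Let $f''$ be a fixed locally bounded Borel version of the derivative of $f'$, and
write $\mathscr{A}f=\frac12\sigma^2f''-\mu f'$. It\^o's formula for
semimartingales holds in its usual form for every function with an absolutely
continuous derivative \cite[Chapter IV, Theorem 71]{Protter}. Apply it to $f(Z)$
under any $Q\in\Phi$ and add the costs. This gives, almost surely for all $t\ge0$,
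\begin{equation}
\label{eq:Ito}
\begin{split}
J(t)={}&f(x)-f(Z(t))-I_f(t)+\int_0^t(\mathscr{A}f+h)(Z(u))\dd u\\
&+\sum_{n=0}^{N(t)}\big[f(y_n+\xi_n)-f(y_n)+c(\xi_n)\big],
\end{split}
\end{equation}
where $y_n=x-D(\tau_n)+\sum_{i<n}\xi_i$ is the level just before order $n$, and
$I_f(t)=\int_0^t(\sigma f')(Z(u))\dd B(u)$. The paths of $Z$ are bounded on
bounded intervals, so $I_f$ is a continuous local martingale. Therefore the
stopping times $T_k=\inf\{t:\abs{I_f(t)}\ge k\}$ satisfy
\begin{equation}
\label{eq:local}
T_k\uparrow\infty\quad\text{a.s.}\qquad\text{and}\qquad
\mathbb{E}_x[I_f(t\wedge T_k)]=0.
\end{equation}

\begin{proposition}[Lower Bound Theorem]
\label{prop:LB}
Let Assumptions \ref{as:coef}--\ref{as:h} hold. Suppose that a test function $f$
is bounded above and that, for some $\beta\in\mathbb{R}$,
\begin{align}
\mathscr{A}f(z)+h(z)&\ge\beta&&\text{for all }z\in\mathbb{R},\label{eq:LB1}\\
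f(z_2)-f(z_1)&\ge-c(z_2-z_1)&&\text{for all }z_1<z_2.\label{eq:LB2}
\end{align}
Then $\mathbb{E}_x[J(t)]\ge\beta t+f(x)-\sup f$ for all $Q\in\Phi$,
$x\in\mathbb{R}$ and $t\ge0$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
Since $J$ is nondecreasing, \eqref{eq:Ito}, \eqref{eq:LB1} and \eqref{eq:LB2} give
\[
J(t)\ge J(t\wedge T_k)\ge f(x)-\sup f-I_f(t\wedge T_k)+\beta\,(t\wedge T_k).
\]
Take expectations, use \eqref{eq:local}, and let $k\to\infty$.
\end{proof}

We now construct the test functions. Fix $b$ as in Lemma \ref{lem:b}, choose the
base point $a=b$, and let
\[
V(z)=\int_b^z\big[g(y)-\alpha^\star\ell(y)\big]\dd y.
\]
Then $V\in C^2(\mathbb{R})$, and
\begin{gather}
\mathscr{A}V+h=\alpha^\star\quad\text{on }\mathbb{R},\label{eq:V1}\\
V(z_2)-V(z_1)+c(z_2-z_1)
=\big(\alpha(z_1,z_2)-\alpha^\star\big)\int_{z_1}^{z_2}\ell(y)\dd y\ge0
\quad\text{for }z_1<z_2,\label{eq:V2}\\
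V\le0\ \text{ on }(-\infty,b],\qquad V'>0\ \text{ on }[b,\infty).\label{eq:V3}
\end{gather}
Indeed, \eqref{eq:V1} follows by differentiating
$V'(z)=2\mathcal{S}'(z)\int_z^\infty(h-\alpha^\star)\dd\mathcal{M}$, and
\eqref{eq:V2} restates \eqref{eq:alpha}. Lemma \ref{lem:b}$(a)$ gives
\eqref{eq:V3}, the first part by taking $S=b$ in \eqref{eq:far}.

For $\epsilon>0$, put
\[
U(z)=V(z)+\epsilon\big(z-b-\mathcal{S}(z)\big).
\]
Since $\mathcal{S}'(b)=1$, we have $U'(b)=V'(b)>0$. On the other hand,
\[
\frac{U'(z)}{\mathcal{S}'(z)}
=2\int_z^\infty(h-\alpha^\star)\dd\mathcal{M}
+\frac{\epsilon}{\mathcal{S}'(z)}-\epsilon
\longrightarrow-\epsilon\qquad\text{as }z\to\infty,
\]
because the first term is the tail of a convergent integral. Hence $U'$ has a
smallest zero $r$ in $(b,\infty)$, and $U'>0$ on $[b,r)$. Define
\begin{equation}
\label{eq:Veps}
V_\epsilon(z)=U(z\wedge r).
\end{equation}
As $U\in C^2(\mathbb{R})$ and $U'(r)=0$, this is a test function, and we take
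$V_\epsilon''=U''1_{(-\infty,r)}$.

\begin{proposition}
\label{prop:Veps}
Let Assumptions \ref{as:coef}--\ref{as:h} hold. For each $\epsilon>0$, the function
$f=V_\epsilon$ is bounded above and satisfies \eqref{eq:LB1} and \eqref{eq:LB2}
with $\beta=\alpha^\star-\epsilon\bar\mu$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:Veps}]
For $z<r$, \eqref{eq:V1} and $\mathscr{A}\mathcal{S}=0$ give
$\mathscr{A}V_\epsilon(z)+h(z)=\alpha^\star-\epsilon\mu(z)\ge\beta$. For $z\ge r$,
Lemma \ref{lem:b}$(a)$ gives
$\mathscr{A}V_\epsilon(z)+h(z)=h(z)\ge\alpha^\star$. This proves \eqref{eq:LB1}.

On $(-\infty,b]$, the difference $V_\epsilon-V$ has derivative
$\epsilon(1-\mathcal{S}')\ge0$. So for $z_1<z_2\le b$, \eqref{eq:V2} yields
\[
V_\epsilon(z_2)-V_\epsilon(z_1)\ge V(z_2)-V(z_1)\ge-c(z_2-z_1).
\]
The same difference vanishes at $b$, so $V_\epsilon\le V\le0$ on $(-\infty,b]$ by
\eqref{eq:V3}. On $[b,\infty)$, the function $V_\epsilon$ is nondecreasing and
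starts from $V_\epsilon(b)=0$. Consequently, for $z_2>b$ and any $z_1<z_2$,
\[
V_\epsilon(z_2)-V_\epsilon(z_1)\ge0\ge-c(z_2-z_1).
\]
This proves \eqref{eq:LB2}, and it also shows that $\sup V_\epsilon=U(r)<\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Fix $x\in\mathbb{R}$ and $Q\in\Phi$. By Propositions \ref{prop:LB} and
\ref{prop:Veps},
\[
\mathbb{E}_x[J(t)]\ge(\alpha^\star-\epsilon\bar\mu)\,t+V_\epsilon(x)-\sup V_\epsilon
\qquad\text{for all $t\ge0$ and $\epsilon>0$}.
\]
Dividing by $t$ and letting first $t\to\infty$ and then $\epsilon\downarrow0$, we
obtain
\begin{equation}
\label{eq:lower}
\liminf_{t\to\infty}\frac1t\,\mathbb{E}_x[J(t)]\ge\alpha^\star.
\end{equation}

Now take $Q=Q^\star$ and $f=V$ in \eqref{eq:Ito}. The time integral equals
$\alpha^\star t$ by \eqref{eq:V1}. Each order with $n\ge1$ moves the inventory from
$s^\star$ to $S^\star$, so its summand vanishes by \eqref{eq:V2}. Moreover
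$Z(t)\ge s^\star$ for all $t\ge0$, and $V$ is bounded below on $[s^\star,\infty)$
by continuity and \eqref{eq:V3}. Hence
\[
J(t\wedge T_k)\le\alpha^\star t+K-I_V(t\wedge T_k),
\qquad\text{where}\quad
K=c(\xi_0)+V(x+\xi_0)-\inf_{z\ge s^\star}V(z)
\]
is a finite constant. By \eqref{eq:local} and monotone convergence,
$\mathbb{E}_x[J(t)]\le\alpha^\star t+K$. Together with \eqref{eq:lower}, this
shows that $\mathbb{E}_x[J(t)]/t\to\alpha^\star$ under $Q^\star$. Since
\eqref{eq:lower} holds for every $Q\in\Phi$, the theorem follows. \qed

\section{Concluding Remarks}
\label{sec:conclusion}

Under Assumptions \ref{as:coef}--\ref{as:h}, both halves of the theorem come from
the identity \eqref{eq:Ito}. The function $V_\epsilon$ is bounded above, which
gives the lower bound for every policy. The function $V$ is bounded below on the
states visited by $Q^\star$, which gives the matching upper bound. Lower
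semicontinuity of $c$ enters only to show that the infimum in \eqref{eq:alpha} is
attained.

Some loss in the constant $\beta$ is unavoidable in Proposition \ref{prop:Veps}.
Suppose that a test function $f$ satisfies \eqref{eq:LB1} and \eqref{eq:LB2} with
$\beta=\alpha^\star$. Then $\mathscr{A}(f-V)\ge0$, so $(f'-V')/\mathcal{S}'$ is
nondecreasing. Also $\int_{s^\star}^{S^\star}(f'-V')\dd y\ge0$ by \eqref{eq:LB2}
and \eqref{eq:V2}. Hence $f'\ge V'$ on $[S^\star,\infty)$, and $f$ is unbounded
above by \eqref{eq:growth}. This explains why the verification argument with the
exact constant in \cite{WeiYao} has a terminal term to control.

\appendix

\section{Proof of Lemma \ref{lem:b}}
\label{app:lemma}

$(a)$ Let $\phi=g-(\alpha^\star+1)\ell$. By \eqref{eq:growth} and Assumption
\ref{as:h}, there is $R>0$ such that $\phi(z)\ge1$ and $h(z)\ge\alpha^\star$ for
$\abs{z}\ge R$. Set
\[
b=R+1+\int_{-R}^R\abs{\phi(y)}\dd y.
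\]
The two assertions for $z\ge b$ are immediate. For \eqref{eq:far}, let $s<S$ with
$\max(\abs{s},\abs{S})\ge b$. If $[s,S]$ does not meet $[-R,R]$, then
$\int_s^S\phi(y)\dd y\ge S-s>0$. Otherwise $[s,S]$ contains $[R,b]$ or $[-b,-R]$,
and so
\[
\int_s^S\phi(y)\dd y\ge(b-R)-\int_{-R}^R\abs{\phi(y)}\dd y=1.
\]

$(b)$ Choose $s_n<S_n$ with $\alpha(s_n,S_n)\to\alpha^\star$ and
$\alpha(s_n,S_n)\le\alpha^\star+1$. By \eqref{eq:far} and $c\ge0$, all $s_n$ and
$S_n$ lie in $(-b,b)$. Passing to a subsequence, we may assume that
$(s_n,S_n)\to(s^\star,S^\star)$ with $s^\star\le S^\star$. If $s^\star=S^\star$,
then
\[
c(S_n-s_n)\le(\alpha^\star+1)\int_{s_n}^{S_n}\ell(y)\dd y\longrightarrow0,
\]
contrary to Assumption \ref{as:c}. Thus $s^\star<S^\star$, and lower
semicontinuity of $c$ gives
$\alpha(s^\star,S^\star)\le\lim_n\alpha(s_n,S_n)=\alpha^\star$. \qed

\end{document}
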